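\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[1]{\smallskip\noindent\textit{\textbf{#1}}}

\begin{document}
\title{When Does Competition Overcome the Linkage Principle?\\
Sharp Market-Share Thresholds for First-Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paes Leme, Sivan and Teng explained the move of ad exchanges to first-price auctions through a game in which exchanges pick auctions and bidders with independent values respond to the average auction. With affiliated values, the linkage principle says that the exchanges would jointly prefer second price. We analyze the game in the symmetric Milgrom--Weber model, without reserves, when each exchange charges a convex combination of the two highest bids. Under a regularity condition that covers log-normal private values with any positive correlation, first price is strictly dominant for an exchange with at most a quarter of the market, and it is an equilibrium for all exchanges if none has more than half. These bounds hold for any number of bidders, and both are sharp with two. Without regularity the market tips: with $n$ bidders and small exchanges, every pure equilibrium puts either almost no weight on first price or weight at least about $1-1/n$. Neither the first alternative nor the loss of $1/n$ can be removed.
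\end{abstract}

\section{Introduction}

By the end of 2019 the major display ad exchanges had replaced second-price auctions with first-price auctions. Paes Leme, Sivan and Teng~\cite{PST20} gave a competitive explanation. In their model, exchange $j$ holds a share $\lambda_j$ of the queries and chooses an auction, and each bidder uses one bidding function on all exchanges. Suppose values are i.i.d.\ and the highest bid wins. Revenue equivalence then fixes the total revenue, and an exchange gets the largest part of it by charging the full bid. Those authors also study reserve prices, again for i.i.d.\ values.

Independence is the case in which the sellers, taken together, give up nothing by adopting first price. But advertisers bid on the same user, and their values share a component that none of them observes exactly. The standard model for this is the affiliated model of Milgrom and Weber~\cite{MW82}. There the linkage principle ranks second price \emph{above} first price, so an exchange that switches to first price takes a larger part of a smaller total. Does competition still lead to first price? How small must the exchanges be? Can the answer be read from market shares, without knowing the correlation? We answer these questions below.

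\paragraph{Assumptions:} As in~\cite{PST20}, bidders are symmetric and play the symmetric increasing equilibrium of the average auction. Signals are affiliated, with a positive continuous density, and values may be private, common or in between. Exchanges do not set reserves. Unless we say otherwise, each exchange chooses a \emph{hybrid} auction, whose price is a convex combination of the two highest bids.

\paragraph{Regular environments: a quarter and a half.} We call an environment \emph{regular} if it satisfies the affiliated analogue of having a log-concave distribution function. Log-normal private values with any positive correlation are an example. In a regular environment, an exchange strictly prefers first price if its share is at most $1/4$, or at most the share already held by first-price exchanges (Theorem~\ref{thm:regular}). So first price is dominant with four or more equal exchanges. With shares $(1/4,1/4,1/2)$, the small exchanges switch whatever the others do, and the large one follows. If no exchange has a majority, the first-price market also withstands deviations to soft floors (Theorem~\ref{thm:soft}). Neither $1/4$ nor $1/2$ can be increased. In particular, three equal exchanges that choose between first and second price can be stuck at second price.

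\paragraph{All affiliated environments: tipping.} Without regularity, no bound on market shares guarantees that first price is an equilibrium. Competition still does most of the work. Suppose $m\ge10$ equal exchanges choose between first and second price, and there are $n$ bidders. In every pure equilibrium, either no exchange runs first price, or fewer than $m/n+5$ run second price (Theorem~\ref{thm:tipping}). Some environments support the first outcome, and others force at least $m/n$ exchanges to run second price (Theorem~\ref{thm:sharp}).

\paragraph{What replaces revenue equivalence:} An exchange that switches to first price collects the gap between the two highest bids, and it loses from the extra bid shading that it causes. The linkage principle bounds the gap from above. We need a bound from below. Symmetry and affiliation together supply one, because they limit how often the two highest signals can be close (Lemma~\ref{lem:key}). All our positive results follow from this inequality. The constant $1/4$ comes from the constant $4$ in Hardy's inequality.

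\paragraph{Related Work.} The game is due to~\cite{PST20}. Their theorem without reserves allows essentially any price up to the winning bid. We show that under affiliation this generality is impossible, whatever the shares (Theorem~\ref{thm:sharp}(e)). The information model and the method of verifying bidding equilibria are from~\cite{MW82}. Hybrid auctions with one seller appear in G\"uth and van Damme~\cite{GvD86} and Plum~\cite{Plum92}, and soft floors in Zeithammer~\cite{Z19}. Our use of the weight $x^{3/2}$ follows the classical proof of Hardy's inequality by Cauchy--Schwarz~\cite{HLP}.

Other arguments for first price rest on credibility~\cite{AL20}, header bidding~\cite{DRS21}, or worst-case information~\cite{BBM19}. Aggarwal, Perlroth, Schvartzman and Zhao~\cite{APSZ24} study format competition for value-maximizing advertisers with complete information, and find that second price can be dominant. Mazorra, Pan and Schlegel~\cite{MPS26} show that a second-price intermediary unravels against a first-price channel for the same good, with i.i.d.\ values. In the literature started by McAfee~\cite{M93}, each bidder chooses one seller. We know of no earlier analysis of the game of~\cite{PST20} with affiliated signals.

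\paragraph{Organization.} Section~\ref{sec:model} sets up the model and proves the main inequality. Section~\ref{sec:warm} computes the gain from changing format. Section~\ref{sec:results} states the results, Section~\ref{sec:examples} gives the examples that make them sharp, and Section~\ref{sec:proofs} proves the positive results.

\section{Notations and Models}\label{sec:model}

\subsection{Affiliated values}

There are $n\ge2$ bidders with signals $X_1,\dots,X_n$ in an open interval $J$. The joint density $f$ is symmetric, positive and continuous, and its marginals of all dimensions are finite and continuous. It is \emph{affiliated}: $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ for $x,y\in J^n$. Bidder $i$ is risk neutral and has value $V_i=u(X_i;X_{-i})\ge0$. The function $u$ is strictly increasing in its first argument, and nondecreasing and symmetric in the others. Put
\[
Y=\max_{i\ne1}X_i,\qquad v(x,y)=\E[V_1\mid X_1=x,Y=y],\qquad w(x)=v(x,x).
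\]
We assume that $v$ is finite and continuous, and that $V_1$ and $w(\max_iX_i)$ have finite means. We call these data an \emph{environment}.

Let $h(y|x)=f_Y(y|x)/F_Y(y|x)$ be the reverse hazard rate of $Y$ given $X_1=x$, and let $h(x)=h(x|x)$. We use three standard facts.
\begin{itemize}[itemsep=0pt]
\item The function $v$ is nondecreasing in both arguments, and $w$ is strictly increasing~\cite{MW82}.
\item The rate $h(y|x)$ is nondecreasing in $x$~\cite{MW82}.
\item Integrating some coordinates of an affiliated function over fixed intervals gives an affiliated function of the remaining coordinates~\cite{KR80}.
\end{itemize}

Let $H$ be an antiderivative of $h$. The environment is \emph{regular} if $w\circ H^{-1}$ is convex. For differentiable $w$, this says that $w'/h$ is nondecreasing. For i.i.d.\ private values, it says that their distribution function is log-concave. The following proposition, proved in the appendix, gives correlated examples.

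\begin{proposition}\label{prop:regular}
Let $X_i=Z+\varepsilon_i$, where $Z,\varepsilon_1,\dots,\varepsilon_n$ are independent with positive log-concave densities on $\R$, and the $\varepsilon_i$ are identically distributed. These signals are affiliated, and every environment built on them with convex $w$ is regular.
\end{proposition}

This covers private values $V_i=e^Ze^{\varepsilon_i}$ of finite mean: an unobserved quality times an individual fit. Gaussian $Z$ and $\varepsilon_i$ give log-normal values with any correlation in $(0,1)$. The Gaussian case also covers the two-bidder common value $\E[e^Z\mid X_1,X_2]$, for which $w$ is an exponential function.

\subsection{The market as a two-stage game}

There are $m\ge2$ exchanges, with positive shares $\lambda_j$ summing to one. Each picks an auction in which the highest bid wins and only the winner pays. If $b_1\ge b_2$ are the two highest bids, exchange $j$ charges
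\[
b_1-\int_{b_2}^{b_1}\rho_j(z)\,dz,
\]
where $\rho_j:[0,\infty)\to[0,1]$ is a Borel function that we call a \emph{rebate rule}. We use two classes of rules.
\begin{itemize}
\item The \emph{hybrid} with weight $a\in[0,1]$ has $\rho\equiv1-a$, so it charges $ab_1+(1-a)b_2$. Weight $1$ is first price and weight $0$ is second price.
\item The \emph{soft floor} $s\in[0,\infty]$ has $\rho=\mathbf 1\{z>s\}$, so it charges $\min\{b_1,\max\{b_2,s\}\}$. A lottery over soft floors has a nondecreasing $\rho$. Every hybrid is such a lottery.
\end{itemize}
Bidders then play the symmetric increasing equilibrium of the average auction, whose rule is $\bar\rho=\sum_j\lambda_j\rho_j$. Lemma~\ref{lem:bids} specifies this equilibrium at every profile that we use. Each exchange maximizes its expected revenue per query.

In the \emph{hybrid game}, exchange $j$ picks a weight $a_j\in[0,1]$. In the \emph{binary game}, it picks $a_j\in\{0,1\}$. We call $A=\sum_j\lambda_ja_j$ the market's \emph{first-price weight}.

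\subsection{The hazard scale}

Replace each signal $X_i$ by $H(X_i)$. This increasing change of variables preserves our assumptions and makes $h\equiv1$. Regularity now means that $w$ is convex. We use this scale everywhere except in describing examples, and write $(\tau_0,\tau_1)$ for the range of signals.

Let $T_1>T_2$ be the two highest signals. The density of $T_1$ and the joint density of $(T_1,T_2)$ are
\[
p(x)=n\int_{z<x}f(x,z)\,dz,\qquad \mu(x,y)=n(n-1)\int_{z<y}f(x,y,z)\,dz\quad(y\le x).
\]
Here $z$ lists the remaining signals, and the bound applies to each of them. The identity $h\equiv1$ says that $\mu(x,x)=p(x)$. Both densities are zero outside the range of signals.

\begin{lemma}\label{lem:key}
Let $\delta=\frac{n-2}{2(n-1)}$. In every environment, $\tau_0=-\infty$ and
\begin{equation}\label{eq:key}
\mu(x,y)\le\sqrt{p(x)p(y)}\;e^{-\delta(x-y)}\qquad\text{for all }y\le x.
\end{equation}
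\end{lemma}

\begin{proof}
Let $B(x,y)=\int_{z<y}f(x,x,z)\,dz$, so that $p(x)=n(n-1)B(x,x)$. By symmetry and affiliation,
\[
f(x,y,z)^2=f(x,y,z)f(y,x,z)\le f(x,x,z)f(y,y,z).
\]
Cauchy--Schwarz gives $\mu(x,y)\le n(n-1)\sqrt{B(x,y)B(y,y)}$. For $n=2$ this is \eqref{eq:key}. For $n\ge3$ it remains to prove $B(x,y)\le B(x,x)e^{-2\delta(x-y)}$.

Fix $y\le x$. The function $\phi(u_1,u_2,u_3)=\int_{z<y}f(u_1,u_2,u_3,z)\,dz$ is symmetric and affiliated. Hence, for $u,u'<y$,
\[
\phi(x,x,u)\,\phi(y,u',y)\le\phi(x,x,y)\,\phi(y,u',u).
\]
Integrating over $u,u'<y$ gives $B(x,y)B(y,y)\le\phi(x,x,y)\,p(y)/n$, that is, $B(x,y)\le(n-1)\phi(x,x,y)$. The function $B(x,\cdot)$ is absolutely continuous, with derivative $(n-2)\phi(x,x,y)$ at almost every $y$. Thus $\partial_y\log B(x,y)\ge2\delta$, and integrating from $y$ to $x$ proves \eqref{eq:key}.

Suppose $\tau_0$ were finite. Then $I(x)=\int_{\tau_0}^x\sqrt p$ is finite and tends to zero at $\tau_0$. Integrating \eqref{eq:key} over $y$ gives $p\le\sqrt p\,I$, so $I'\le I$. This forces $I\equiv0$, a contradiction.
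\end{proof}

The next lemma is standard, and we defer its proof to the appendix.

\begin{lemma}\label{lem:bids}
If $\sup\bar\rho<1$, the equation
\begin{equation}\label{eq:ode}
(1-\bar\rho(\beta))\,\beta'=w-\beta\quad\text{a.e.}
\end{equation}
has a unique locally Lipschitz nondecreasing solution that is bounded near $-\infty$. It is strictly increasing, satisfies $0\le\beta\le w$, and is a symmetric bidding equilibrium. In the hybrid game it equals
\[
\beta_A(t)=\E\,w(t-A\xi),\qquad \xi\sim\mathrm{Exp}(1).
\]
For $A=0$, the function $\beta_0=w$ is also a symmetric bidding equilibrium.
\end{lemma}

We write $R_i(A)=\E\,\beta_A(T_i)$. When the first-price weight is $A$, a first-price exchange earns $R_1(A)$ and a second-price exchange earns $R_2(A)$.

\section{Warm Up: The gain from changing format}\label{sec:warm}

Two functions of the signals govern an exchange's incentives:
\[
D(t)=\Pr[T_2<t<T_1],\qquad \Phi_\Gamma(t)=\int_t^\infty e^{-(x-t)/\Gamma}p(x)\,dx\quad(\Gamma>0).
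\]
The first measures the gap between the two highest bids. The second measures how extra shading at signal $t$ carries over to the winning bid.

\begin{lemma}\label{lem:gain}
In the hybrid game, consider an exchange $j$ with share $\lambda$ and weight $a<1$. Let $\gamma=\sum_{i\ne j}\lambda_ia_i$, $\Gamma=\gamma+\lambda$ and $\beta=\beta_{\gamma+\lambda a}$. Its gain from switching to first price is
\[
(1-a)\int\Big(D(t)-\frac\lambda\Gamma\,\Phi_\Gamma(t)\Big)\,d\beta(t).
\]
\end{lemma}

\begin{proof}
Let $\Delta=\beta-\beta_\Gamma$. If $\gamma+\lambda a>0$, then \eqref{eq:ode} gives $\Gamma\Delta'+\Delta=\lambda(1-a)\beta'$. Since $\Delta$ is bounded near $-\infty$,
\[
\Delta(x)=\frac{\lambda(1-a)}\Gamma\int_{-\infty}^xe^{-(x-t)/\Gamma}\,d\beta(t).
\]
If $\gamma=a=0$, the same identity follows from integration by parts. Hence $\E\Delta(T_1)=\frac{\lambda(1-a)}{\Gamma}\int\Phi_\Gamma\,d\beta$. The exchange earns $\E\beta(T_1)-(1-a)\int D\,d\beta$ before the switch, and $\E\beta(T_1)-\E\Delta(T_1)$ after it. All terms are finite because $\E w(T_1)$ is.
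\end{proof}

\begin{lemma}\label{lem:rebate}
Suppose all exchanges run first price, and one with share $\lambda$ deviates to a rebate rule $\rho$. Let $\beta$ be the new bidding function, $\Delta=\beta-\beta_1$ and $\nu=\rho(\beta)\beta'$. Then $\Delta'+\Delta=\lambda\nu$ and $\Delta\ge0$, and the deviator gains
\[
\E\Delta(T_1)-\int\nu D\,dt=\int\nu\,(\lambda\Phi_1-D)\,dt.
\]
\end{lemma}

\begin{proof}
Subtract $\beta_1'=w-\beta_1$ from $\beta'-\lambda\nu=w-\beta$. This gives the differential equation, and so $\Delta(x)=\lambda\int_{-\infty}^xe^{-(x-t)}\nu(t)\,dt$. The expected rebate is $\E\int_{T_2}^{T_1}\nu=\int\nu D$.
\end{proof}

\paragraph{Where independence was used:} With independent signals, $\Pr[T_2<t\mid T_1=x]=e^{-(x-t)}$, so $D=\Phi_1$. This identity is revenue equivalence. Both lemmas then favor first price for every share below one, in agreement with~\cite{PST20}. Under affiliation $D$ can be an arbitrarily small fraction of $\Phi_1$, as Section~\ref{sec:examples} shows.

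\section{Competition with affiliated values}

\subsection{Main results}\label{sec:results}

Our first result reads an exchange's best response from market shares alone.

\begin{theorem}\label{thm:regular}
Consider the hybrid game in a regular environment. First price is the unique best response of exchange $j$ whenever
\[
\lambda_j\le\max\Big\{\frac14,\ \sum_{i\ne j}\lambda_ia_i\Big\}.
\]
In particular, it is strictly dominant if $\lambda_j\le1/4$. If the exchanges can be ordered so that $\lambda_j\le\max\{1/4,\sum_{i<j}\lambda_i\}$ for every $j$, then only the all-first-price profile survives iterated strict dominance. It is then the unique Nash equilibrium, pure or mixed, and the unique correlated equilibrium.
\end{theorem}

Once reached, the first-price market withstands a larger class of deviations.

\begin{theorem}\label{thm:soft}
Suppose the environment is regular and every share is at most $1/2$. If all exchanges run first price, none gains by deviating to a lottery over soft floors.
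\end{theorem}

The next result needs no regularity.

\begin{theorem}\label{thm:tipping}
Consider the hybrid game in any environment. An exchange with share $\lambda$, whose rivals contribute first-price weight $\gamma$, has first price as its unique best response whenever
\begin{equation}\label{eq:tip}
(\gamma+\lambda)\Big(\frac n{n-1}\,\gamma+2\lambda\Big)\le\gamma.
\end{equation}
If $\Lambda=\max_j\lambda_j\le1/10$, this holds for all $\gamma$ with $4\Lambda^2\le\gamma\le1-\frac1n-5\Lambda$, and every pure equilibrium satisfies
\[
A<2\Lambda\qquad\text{or}\qquad A>1-\frac1n-5\Lambda.
\]
The same holds in the binary game, with $A<4\Lambda^2$ as the first alternative.
\end{theorem}

Consider the binary game with $m\ge10$ equal shares. A pure equilibrium exists: let exchanges switch to first price one at a time until the next one would not gain. The alternative $A<4\Lambda^2$ means $A=0$. The theorem also describes the dynamics. While the number of first-price exchanges is between $2$ and $(1-1/n)m-5$, every second-price exchange gains by joining them, and none of them gains by leaving.

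The following theorem shows the limits of these results.

\begin{theorem}\label{thm:sharp}
Fix the shares. Each statement below holds in some private-value environment.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If all shares exceed $1/4$: the environment is regular, $n=2$, and all-second-price is a strict equilibrium of the binary game.
\item If some share exceeds $1/2$: the environment is regular, $n=2$, and that exchange gains by deviating from all-first-price to second price.
\item For arbitrary shares: $n=2$, and all-second-price is a strict equilibrium of the binary game.
\item For arbitrary shares and any given $n$: at every binary profile with $A>1-1/n$, each first-price exchange gains by switching to second price.
\item For arbitrary shares and any given $n$: the environment is regular, and some exchange gains by deviating from all-first-price to a rebate rule.
\end{enumerate}
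\end{theorem}

Finally, we can measure what competition costs the exchanges. They earn $R_1(1)$ if all run first price and $R_2(0)$ if all run second price, and $R_1(1)\le R_2(0)$ by~\cite{MW82}.

\begin{corollary}\label{cor:cost}
In every regular environment, $R_1(1)>\frac14R_2(0)$. For every $\epsilon>0$, some regular environment has $R_1(1)<(\frac14+\epsilon)R_2(0)$.
\end{corollary}

So four equal exchanges can lose nearly three quarters of their revenue by playing their dominant strategies.

\subsection{Examples: signals in a band}\label{sec:examples}

Let $J=(\alpha,\omega)$ be bounded. Let $\ell:[\alpha,\omega]\to[\alpha,\omega)$ be continuous and nondecreasing, with $\ell(x)<x$ for $x>\alpha$. The \emph{band} defined by $\ell$ is the uniform distribution on
\[
\{x\in J^n:\ \min_ix_i\ge\ell(\max_ix_i)\}.
\]
Given that the highest signal is $x$, the others are independent and uniform on $[\ell(x),x]$. Hence $h(x)=(n-1)/(x-\ell(x))$. For a nondecreasing $\psi:\R\to[0,\infty)$, assign private values $\psi(H(X_i))$, and define $\beta_A$ and $R_i(A)$ as above with $w=\psi$ in the hazard scale.

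A band does not have a positive density, and $\psi$ may have jumps or flat parts. The next lemma, proved in the appendix, shows that this does not matter.

\begin{lemma}\label{lem:approx}
Suppose finitely many strict linear inequalities among the numbers $R_i(A)$ hold for a band and a function $\psi$. Then they hold in a private-value environment with the same $n$ and with $H$ bounded above. This environment can be taken regular if $\psi$ is convex.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Lemma~\ref{lem:approx}, we may use bands for (a)--(d).

\step{Part (b): a band of constant width.}
Take $n=2$, $J=(0,L)$ and $\ell(x)=(x-1)_+$. Then $H(x)=\log x$ for $x\le1$ and $H(x)=x-1$ for $x\ge1$. Let $\psi$ be the inverse of this function on $(0,\infty)$. It is convex, and values equal signals. The shading $\psi-\beta_A$ lies in $[0,A]$ and tends to $A$ at $+\infty$. As $L\to\infty$, both signals tend to infinity in probability, and their expected distance tends to $1/2$. Therefore
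\[
R_1(1)-R_2(1-\lambda)\longrightarrow\tfrac12-1+(1-\lambda)=\tfrac12-\lambda,
\]
which is negative for $\lambda>1/2$.

\step{Parts (a) and (c): a narrowing band.}
Take $n=2$. Let $\eta$ be continuously differentiable on $[0,1]$, with $\eta(0)=0$ and with $\eta'$ positive and nondecreasing. Fix $M>\eta'(1)$. Let $J=(-M/\eta'(0),1)$, let $\ell(x)=x-M/\eta'(x)$ on $[0,1]$, and let $\ell(x)=\ell(0)$ for $x<0$. Then $\ell<0$ throughout, and we may take $H=\eta/M$ on $[0,1]$. For some constant $C>0$, the higher signal has density $CM/\eta'(x)$ on $(0,1)$, and the lower signal has density $C(1-x)$ there.

For (a), take the convex function $\psi(t)=t_+$. Then $\beta_\lambda(t)\le t_+^2/(2\lambda)$, so
\[
R_2(0)=\frac CM\int_0^1(1-x)\eta(x)\,dx,\qquad R_1(\lambda)\le\frac C{2\lambda M}\int_0^1\frac{\eta^2}{\eta'}\,dx.
\]
Choose $\eta(x)=(1+\epsilon-x)^{-2}-(1+\epsilon)^{-2}$. The first integral is $\log(1/\epsilon)-O(1)$. The second is at most $\frac12\log(1+1/\epsilon)$. Hence, for each $\lambda\in(0,1]$,
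\begin{equation}\label{eq:four}
\liminf_{\epsilon\to0}\ R_2(0)/R_1(\lambda)\ \ge\ 4\lambda.
\end{equation}
If all shares exceed $1/4$, a small $\epsilon$ gives $R_2(0)>R_1(\lambda_j)$ for all $j$.

For (c), take $\psi=\mathbf 1\{t>0\}$ and $\eta(x)=e^{Nx}-1$. Then $\beta_\lambda(t)\le t_+/\lambda$, so
\[
R_2(0)=\frac C2,\qquad R_1(\lambda)\le\frac C\lambda\int_0^1\frac\eta{\eta'}\,dx\le\frac C{\lambda N}.
\]
Any $N>2/\min_j\lambda_j$ works.

\step{Part (d): a widening band.}
Take $J=(0,1)$, $\ell(x)=\kappa x$ and $\psi=\mathbf 1\{t>0\}$. Normalize $H(x)=\frac{n-1}{1-\kappa}\log(x/x_0)$, with $x_0\in(0,1)$. A bidder with signal $x$ bids
\[
1-\min\{1,(x_0/x)^{q(A)}\},\qquad\text{where } q(A)=\frac{n-1}{(1-\kappa)A},\quad q(0)=\infty.
\]
Choose $\kappa>0$ so small that $q(A)<n$ at each of the finitely many binary profiles with $A>1-1/n$. At such a profile, consider a first-price exchange with share $\lambda$. Pick $q$ with $q(A)<q<\min\{n,q(A-\lambda)\}$. The highest signal $X$ has density $nx^{n-1}$, and the second highest is at least $\kappa X$. Thus
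\[
1-R_1(A)\ge x_0^{q(A)},\qquad 1-R_2(A-\lambda)\le\E\Big(\frac{x_0}{\kappa X}\Big)^q=\frac n{n-q}\Big(\frac{x_0}\kappa\Big)^q.
\]
For small $x_0$, we get $R_2(A-\lambda)>R_1(A)$ in all these cases at once.

\step{Part (e): a rebate on a short range of bids.}
Take the environment from (d) and an exchange with share $\lambda$. By Lemma~\ref{lem:gain} with $a=0$ and $\Gamma=1$, we have $D<\lambda\Phi_1$ at some point. By continuity this holds on an interval $[t_0,t_1]$ of signals. Keep the signals, and change the private values so that $w(t)=e^t$ in the hazard scale. The new environment is regular and has the same $D$ and $\Phi_1$.

Let $\rho$ be the indicator of $(\beta_1(t_0),\beta_1(t_1))$, and use the notation of Lemma~\ref{lem:rebate}. On $(-\infty,t_0]$ the function $\beta_1$ also solves the new equation \eqref{eq:ode}, so $\beta=\beta_1$ there by the uniqueness argument for Lemma~\ref{lem:bids}. Also $\beta\ge\beta_1$ everywhere. Hence $\nu$ vanishes outside $[t_0,t_1]$ and has positive integral. The gain $\int\nu(\lambda\Phi_1-D)$ is positive.
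\end{proof}

\subsection{Proofs of the remaining results in Section~\ref{sec:results}}\label{sec:proofs}

We first turn Lemma~\ref{lem:key} into three lower bounds on the gap. They yield the constants $1/2$, $1/4$ and $1-1/n$, in that order.

\begin{lemma}\label{lem:gap}
In every environment, for all $t<\tau_1$ and $\Gamma>0$,
\begin{align}
D(t)&\ge\tfrac12\Pr[t<T_1<t+1],\label{eq:half}\\
\int_t^\infty D(s)\,ds&>\tfrac14\,\E\big[1-e^{-4(T_1-t)_+}\big],\label{eq:quarter}\\
D(t)&>\Big(1-\frac{2\Gamma}{1+2\delta\Gamma}\Big)\Phi_\Gamma(t).\label{eq:general}
\end{align}
\end{lemma}

\begin{proof}
For any measurable $\chi$ with values in $[0,1]$,
\begin{equation}\label{eq:chi}
D(t)\ge\int_t^\infty\chi(x)\Big(p(x)-\int_t^x\mu(x,y)\,dy\Big)dx,
\end{equation}
because the bracket is nonnegative and its integral is $D(t)$. Taking $\chi=\mathbf 1\{x<t+c\}$ and applying \eqref{eq:key} gives
\begin{equation}\label{eq:window}
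D(t)\ge\int_t^{t+c}p-\frac12\Big(\int_t^{t+c}\sqrt p\Big)^2.
\end{equation}

\step{Step 1: Proof of \eqref{eq:half}.}
Take $c=1$ in \eqref{eq:window} and apply Cauchy--Schwarz.

\step{Step 2: Proof of \eqref{eq:quarter}.}
Shift the scale so that $t=0$, and take $c=1/3$. For $s>0$, Cauchy--Schwarz gives
\[
\frac12\Big(\int_s^{s+c}\sqrt p\Big)^2\le\big(s^{-1/2}-(s+c)^{-1/2}\big)\int_s^{s+c}x^{3/2}p(x)\,dx.
\]
Insert this in \eqref{eq:window} and integrate over $s>0$. We obtain $\int_0^\infty D\ge\int_0^\infty Q(x)p(x)\,dx$, where
\[
Q(x)=\min\{x,c\}-x^{3/2}\int_{(x-c)_+}^x\big(s^{-1/2}-(s+c)^{-1/2}\big)\,ds.
\]
It suffices to show that $Q(x)>(1-e^{-4x})/4$ for $x>0$.

For $x\le1/3$,
\[
Q(x)=x-2x^2+\frac{2x^{5/2}}{\sqrt{x+c}+\sqrt c}\ge x-2x^2+1.4\,x^{5/2}.
\]
Taylor's theorem gives $(1-e^{-4x})/4\le x-2x^2+\frac83x^3(1-x+\frac45x^2)$. The function $\frac83\sqrt x\,(1-x+\frac45x^2)$ is increasing, and it is below $1.2$ at $x=1/3$. This settles the first range.

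For $x\ge1/3$, put $r=\sqrt{1-c/x}$. Then
\[
Q(x)=c-x\big(\sqrt x-\sqrt{x-c}\big)^2-x\big(\sqrt{x+c}-\sqrt x\big)^2\ge\frac13-\frac1{9(1+r)^2}-\frac1{36}.
\]
So it suffices to check that
\[
\frac12+\frac94e^{-4x}>\frac1{(1+r)^2}.
\]
If $x\le3/8$, the left side exceeds $1$, because $e^{-3/2}>2/9$. If $3/8\le x\le1/2$, the left side exceeds $3/4$, while $r\ge1/3$ bounds the right side by $9/16$. If $x\ge1/2$, then $r>1/2$ and the right side is below $4/9$.

\step{Step 3: Proof of \eqref{eq:general}.}
Take $\chi(x)=e^{-(x-t)/\Gamma}$ in \eqref{eq:chi}. Put $g=\sqrt{\chi p}$ and $\theta=\delta+1/(2\Gamma)$, so that $\int_t^\infty g^2=\Phi_\Gamma(t)$. By \eqref{eq:key} and $2g(x)g(y)\le g(x)^2+g(y)^2$,
\begin{align*}
\iint_{t<y<x}\chi(x)\mu(x,y)\,dy\,dx&\le\iint_{t<y<x}g(x)g(y)e^{-\theta(x-y)}\,dy\,dx\\
&\le\int_t^\infty g(x)^2\,\frac{2-e^{-\theta(x-t)}}{2\theta}\,dx<\frac{\Phi_\Gamma(t)}\theta.
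\end{align*}
Since $1/\theta=2\Gamma/(1+2\delta\Gamma)$, this proves \eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Use the notation of Lemma~\ref{lem:gain}. We show that switching to first price from any weight $a<1$ is strictly profitable.

\step{Step 1: Decompose the bidding function.}
The function $\beta$ is an average of translates of $w$, so it is convex. It is also increasing and nonnegative, so its slope tends to zero at $-\infty$. Hence $\beta'(t)=\sigma((-\infty,t])$ a.e., for a nonzero positive measure $\sigma$ on $(-\infty,\tau_1)$. Note that $\int_s^\infty\Phi_\Gamma=\Gamma\,\E[1-e^{-(T_1-s)_+/\Gamma}]$. Applying Tonelli's theorem to each of the two finite terms in Lemma~\ref{lem:gain}, the gain is
\begin{equation}\label{eq:hinge}
(1-a)\int\Big(\int_s^\infty D-\lambda\,\E\big[1-e^{-(T_1-s)_+/\Gamma}\big]\Big)\,\sigma(ds).
\end{equation}

\step{Step 2: Show that the integrand is positive.}
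Let $x>0$. Suppose first that $\lambda\le1/4$. We have $\Gamma\ge\lambda$, and $\lambda(1-e^{-x/\lambda})=\int_0^xe^{-y/\lambda}dy$ increases with $\lambda$. So
\[
\lambda(1-e^{-x/\Gamma})\le\lambda(1-e^{-x/\lambda})\le\tfrac14(1-e^{-4x}),
\]
and the integrand of \eqref{eq:hinge} is positive by \eqref{eq:quarter}.

Suppose instead that $\lambda\le\gamma$. Then $\lambda\le\Gamma/2\le1/2$, and
\[
\lambda(1-e^{-x/\Gamma})<\lambda\min\{x/\Gamma,1\}\le\tfrac12\min\{x,1\}.
\]
Integrating \eqref{eq:half} gives $\int_s^\infty D\ge\frac12\E\min\{(T_1-s)_+,1\}$. So the integrand is again positive.

\step{Step 3: Iterate.}
Order the exchanges as in the statement. Once exchanges $1,\dots,j-1$ are restricted to first price, exchange $j$ faces $\gamma\ge\sum_{i<j}\lambda_i$. First price then strictly dominates all its other choices. The same induction shows that in any correlated equilibrium each exchange runs first price with probability one.
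\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
Let an exchange with share $\lambda\le1/2$ deviate to a nondecreasing $\rho$, and use the notation of Lemma~\ref{lem:rebate}.

\step{Step 1: The bid increase $\Delta$ is nondecreasing.}
Put $r=\rho\circ\beta$ and $b=\lambda r\beta_1'$. Both $r$ and $\beta_1'$ are nonnegative and nondecreasing, the latter by regularity. So $b$ is nondecreasing. Equation \eqref{eq:ode} reads $(1-\lambda r)(\beta_1'+\Delta')=\beta_1'-\Delta$. Equivalently,
\[
\Delta'=\zeta\,(b-\Delta),\qquad\text{where }\zeta=1/(1-\lambda r)\in[1,2].
\]
Since $\Delta$ is bounded near $-\infty$,
\[
\Delta(x)=\int_{-\infty}^xb(t)\,\zeta(t)\,e^{-\int_t^x\zeta}\,dt\le b(x).
\]
Therefore $\Delta'\ge0$.

\step{Step 2: The rebate costs at least as much as the bids rise.}
Using $\lambda\nu=\Delta'+\Delta$ and Step 1,
\[
\lambda\int_{x-1}^x\nu=\Delta(x)-\Delta(x-1)+\int_{x-1}^x\Delta\ \ge\ \Delta(x).
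\]
By \eqref{eq:half},
\[
\int\nu D\ \ge\ \frac12\,\E\int_{T_1-1}^{T_1}\nu\ \ge\ \frac{\E\Delta(T_1)}{2\lambda}\ \ge\ \E\Delta(T_1).
\]
So the gain in Lemma~\ref{lem:rebate} is at most zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tipping}]
Let $k=n/(n-1)=2-2\delta\in(1,2]$ and $\Gamma=\gamma+\lambda$. By Lemma~\ref{lem:gain} and \eqref{eq:general}, first price is strictly better than every other hybrid if
\[
\frac\lambda\Gamma\le1-\frac{2\Gamma}{1+2\delta\Gamma}.
\]
This is equivalent to $2\Gamma^2\le\gamma(1+2\delta\Gamma)$, hence to $\Gamma(k\gamma+2\lambda)\le\gamma$, which is \eqref{eq:tip}.

Now let $\Lambda\le1/10$. After division by $\gamma$, condition \eqref{eq:tip} follows from
\[
k\gamma+(k+2)\Lambda+2\Lambda^2/\gamma\le1.
\]
The left side is convex in $\gamma$. It is at most $8\Lambda^2+4\Lambda+1/2<1$ at $\gamma=4\Lambda^2$, and at most $8\Lambda<1$ at $\gamma=\Lambda$. For $\Lambda\le\gamma\le1/k-5\Lambda$, it is at most $1-5k\Lambda+(k+4)\Lambda\le1$. This covers the stated range.

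In a pure equilibrium with $A<1$, some exchange has weight $a<1$, so its $\gamma$ lies outside that range. If $\gamma$ is above the range, so is $A=\gamma+\lambda a$. Otherwise $A<4\Lambda^2+\Lambda<2\Lambda$. In the binary game $a=0$, so in this case $A=\gamma<4\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Apply Theorem~\ref{thm:regular} to an exchange with share $1/4$ whose rivals run second price. This gives $R_2(0)<R_1(1/4)$. Since $w\ge0$,
\[
\beta_{1/4}(t)=\int_0^\infty4e^{-4s}w(t-s)\,ds\le4\int_0^\infty e^{-s}w(t-s)\,ds=4\beta_1(t).
\]
Hence $R_2(0)<4R_1(1)$. Sharpness follows from \eqref{eq:four} at $\lambda=1$ and Lemma~\ref{lem:approx}.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
We use the original signals. Let $\pi$ be the density of $Z$, and let $g$ and $G$ be the density and distribution function of $\varepsilon_i$. Log-concavity makes $\pi(z)\prod_ig(x_i-z)$ affiliated in $(x,z)$, so its integral over $z$ is affiliated. This integral and its marginals are continuous, because $g$ is bounded and continuous.

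The rate $h(x)$ is $n-1$ times the mean of $g(y)/G(y)$ under the density proportional to $\pi(x-y)g(y)G(y)^{n-1}$. Since $\pi$ is log-concave, this density increases with $x$ in the likelihood ratio order. Since $G$ is log-concave, $g/G$ is nonincreasing. So $h$ is nonincreasing and $H^{-1}$ is convex. If $w$ is convex and increasing, $w\circ H^{-1}$ is convex.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bids}]
Let $\Psi(b)=\int_0^b(1-\bar\rho)$, with $\bar\rho=0$ on negative numbers. For nondecreasing locally Lipschitz $\beta$, equation \eqref{eq:ode} says that $y=\Psi\circ\beta$ solves $y'=w-\Psi^{-1}(y)$. The function $\Psi^{-1}$ is Lipschitz, with slope at least one.

Start this equation at time $s$ with $\beta(s)=0$. The solution stays in $[0,w]$, because $w$ is nonnegative and increasing. As $s\downarrow-\infty$, these solutions increase to a solution on $(-\infty,\tau_1)$ with $0\le\beta\le w$. It is nondecreasing because $y'=w-\beta\ge0$. It cannot be constant on an interval, since $w$ would then be constant too.

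The difference $d$ of two solutions $y$ satisfies $|d(t)|\le e^{-(t-s)}|d(s)|$ for $s<t$. So two solutions that are bounded near $-\infty$ agree on any half-line where both solve the equation. For hybrids with $A>0$, differentiating $\beta_A(t)=A^{-1}\int_{-\infty}^te^{-(t-s)/A}w(s)\,ds$ verifies \eqref{eq:ode}.

It remains to check incentives. The argument also covers second price, where $\Psi=0$ on $[0,\infty)$ and $\beta=w$. A bidder with signal $x$ who bids $\beta(z)$ obtains
\[
U(z)=\int_{-\infty}^z\big[v(x,y)-\beta(y)-\Psi(\beta(z))+\Psi(\beta(y))\big]f_Y(y|x)\,dy.
\]
Therefore
\[
\frac{U'(z)}{F_Y(z|x)}=\big(v(x,z)-\beta(z)\big)h(z|x)-\big(w(z)-\beta(z)\big).
\]
For $z<x$ we have $v(x,z)\ge w(z)\ge\beta(z)$ and $h(z|x)\ge1$, so $U'(z)\ge0$. For $z>x$ we have $v(x,z)\le w(z)$ and $h(z|x)\le1$, so $U'(z)\le0$. A bid outside the range of $\beta$ earns at most the limit of $U$ at the corresponding endpoint. Hence bidding $\beta(x)$ is optimal.
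\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
In the band, $H$ is bounded above because $\ell(\omega)<\omega$. First replace $\psi$ by
\[
\psi_\epsilon(t)=\frac1\epsilon\int_{t-\epsilon}^t\psi(s)\,ds+\epsilon e^t.
\]
This function is continuous and strictly increasing, and it is convex if $\psi$ is. As $\epsilon\to0$ it converges to $\psi$ almost everywhere, and boundedly on each half-line $(-\infty,\tau]$. So each $R_i(A)$ converges. Fix $\epsilon$ small enough that the inequalities still hold.

Next replace the band by the density
\[
f_K(x)\ \propto\ \exp\Big(-K\sum_{i\ne j}(\ell(x_i)-x_j)_+\Big).
\]
It is symmetric, positive and continuous on the closed cube. It is affiliated because each function $-(\ell(x_i)-x_j)_+$ is supermodular. As $K\to\infty$, it converges boundedly to the density of the band.

The corresponding rates $h_K$ converge to $h$ pointwise. They are uniformly bounded on each interval $[x_1,\omega)$ with $x_1>\alpha$: before normalization, the numerator of $h_K$ is bounded and its denominator is at least $(x-\ell(x))^{n-1}$. So the antiderivatives $H_K$, chosen to agree with $H$ at one point, converge pointwise to $H$ and are uniformly bounded above.

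The private values $\psi_\epsilon(H_K(X_i))$ define an environment, which is regular if $\psi$ is convex. In its hazard scale, the bidding functions are the fixed continuous functions $\E\,\psi_\epsilon(t-A\xi)$. By bounded convergence, each $R_i(A)$ tends to its value in the band. The inequalities therefore hold for large $K$.
\end{proof}

\end{document}
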